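# DPGRT: Reward Tracking and the Bit Complexity of Decentralized Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to one logarithmic factor, how many bits agents with private rewards must exchange to find an $\epsilon$-stationary policy. In the setting of MDPGT (Jiang et al. 2022), the worst case over all dimensions is $\epsilon^{-2}\min\{\mathcal M,\epsilon^{-1}\}$ bits per agent, where $\mathcal M$ bounds the variance of the importance weights. This holds for every number $N\ge2$ of agents and every connected graph, so communication admits no linear speedup. The lower bound applies to arbitrary protocols, even with known dynamics and unlimited sampling. It follows from an exponentially large family of rewards for which each policy is $\epsilon$-stationary for only a bounded number of members. For the upper bound we introduce decentralized policy gradient with reward tracking (DPGRT), which uses the global observability of states and actions to maintain a common surrogate for the private rewards. For fixed $\mathcal M$, it needs $\tilde{\mathcal O}(\epsilon^{-2})$ bits per link in total, in any dimension, and retains the $N^{-1}\epsilon^{-3}$ sample complexity of MDPGT up to logarithms.

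## Introduction

In a standard model of cooperative multi-agent reinforcement learning (MARL), states and actions are visible to everyone, but each agent sees only its own reward (Zhang et al. 2018). The agents must therefore communicate to optimize their average return $J$.

Jiang et al. (2022) proposed MDPGT for this problem. It reaches $\mathbb E\|\nabla J(x)\|\le\epsilon$ with $\mathcal O(N^{-1}\epsilon^{-3})$ trajectories per agent, a linear speedup in $N$. After every trajectory, however, each agent sends two vectors of the policy dimension $d$ to its neighbors. This leads to the question:

> *How far can the communication be reduced, and does the linear speedup survive?*

The answer is governed by the bound $\mathcal M$ on the variance of the importance weights, which the analysis of MDPGT treats as a constant. Write

$$
\mathcal I=\epsilon^{-2}\min\{\mathcal M,\epsilon^{-1}\}.
$$

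Table 1 compares the results. Specifically:

1. **A stationary policy takes $\Omega(\mathcal I)$ bits to describe.** We construct one environment, one policy class and $2^{\Omega(\mathcal I)}$ rewards such that no parameter in $\mathbb R^d$ is $\epsilon$-stationary for more than a constant number of them. Consequently, at least half of the agents must each receive $\Omega(\mathcal I)$ bits, however large $N$ is.
2. **The bound is attained up to a logarithm.** DPGRT uses $\mathcal O(\mathcal M\epsilon^{-2}\log(1/\epsilon))$ bits per link. For fixed $\mathcal M$, this is about a factor $1/\epsilon$ less than sharing one bit per trajectory. Sharing one bit per trajectory becomes optimal when $\mathcal M\ge1/\epsilon$.
3. **The importance weights decide whether bandwidth limits the speedup.** For fixed $\mathcal M$, one-bit links preserve the rate of MDPGT up to logarithms. Without a bound on $\mathcal M$, the optimal speedup with $b$-bit links on bounded-degree graphs is $\Theta(\min\{N,b\})$ for small $\epsilon$.

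**Table 1.** *Costs per agent, averaged over agents, for $N\le1/\epsilon$.*

| Method | Trajectories | Communication |
|---|---|---|
| MDPGT-MI (Jiang et al. 2022)¹ | $\mathcal O(N^{-1}\epsilon^{-3})$ | $\mathcal O(dN^{-1}\epsilon^{-3})$ real numbers |
| Return sharing (Theorem 3)² | $\mathcal O(N^{-1}\epsilon^{-3})$ | $\mathcal O(\epsilon^{-3})$ bits |
| **DPGRT** (Theorem 2)² | $\tilde{\mathcal O}(\mathcal MN^{-1}\epsilon^{-3})$ | $\mathcal O(\mathcal M\epsilon^{-2}\log(1/\epsilon))$ bits |
| **Every protocol** (Corollary 1) | $\Omega(N^{-1}\mathcal I)$ | $\Omega(\mathcal I)$ bits |

¹ MDPGT with mini-batch initialization. Dependence on $\mathcal M$ and the graph is suppressed.
² These methods use the global observability of states and actions, which Jiang et al. assume but their algorithm does not exploit.

**Related Works.** Chen et al. (2018) reduce communication in distributed policy gradient by skipping uploads, each of which remains a $d$-dimensional vector. Li et al. (2025) send scalars along shared random directions, a device we also use. Their total cost is dimension-free under an additional assumption on the effective rank of the Hessian. Salgia and Chi (2024) prove communication lower bounds for a class of tabular federated Q-learning methods. We know of no earlier matching bounds on the bits needed for a stationary policy.

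The $\epsilon^{-3}$ lower bound of Arjevani et al. (2023) concerns stochastic gradient oracles. Paczolay et al. (2026) transfer it to a policy model that hides states and actions, and note that it does not directly cover observed trajectories. Cesani, Papini and Restelli (2026) treat observed trajectories and prove an $\Omega(\epsilon^{-2})$ bound for global optimality. These results restrict how information is acquired, whereas ours bounds the information contained in the answer. As a by-product, ours gives an $\Omega(\epsilon^{-3})$ bound for observed trajectories when $\mathcal M\ge1/\epsilon$.

Several ingredients are borrowed. Counting possible outputs goes back at least to Tsitsiklis and Luo (1987) in convex optimization. Our landscape draws on the chains of Carmon et al. (2020), on the periodic functions of Hollender and Zampetakis (2023), which hide maxima and minima in separate gadgets, and on the random-sign test for equality. Correcting a public surrogate until it answers the relevant queries is the idea behind private multiplicative weights (Hardt and Rothblum 2010) and distributed perceptron protocols (Balcan et al. 2012). Binary-tree variance reduction appears in Asi et al. (2021).

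## Preliminaries

### MARL Formulation

We use the model in which MDPGT is analyzed: agents draw independent trajectories and seek one common parameter $x\in\mathbb R^d$. They occupy the vertices of a connected graph of diameter $D$. State sets, action sets and the horizon $H$ are finite. Agent $i$ has a positive policy $\pi^i_x$, which induces a trajectory law $p_i(\tau|x)$, and a return $\mathcal R_i(\tau)$. The objective is

$$
J(x)=\frac1N\sum_{i=1}^N\mathbb E_{\tau\sim p_i(\cdot|x)}\mathcal R_i(\tau).
$$

The graph and the policy classes are public. Our algorithms do not know the dynamics.

### Protocols

The agents share a random seed. A protocol follows a finite schedule, determined by the seed, with three kinds of steps.

- *Message.* An agent sends one bit to a neighbor.
- *Private episode.* Agent $j$ chooses $x$ and observes $\tau\sim p_j(\cdot|x)$ together with its own rewards.
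- *Public episode.* Agent $j$ runs an episode at a parameter that every agent can compute from its own past observations. Everyone sees the states and actions. Only $j$ sees the rewards.

The condition on public episodes prevents actions from serving as an uncounted communication channel.

At the end, agent $i$ outputs $\tilde x^i$. The protocol is *$\epsilon$-accurate* if, for all returns bounded by $1$,

$$
\frac1N\sum_{i=1}^N\mathbb E\|\nabla J(\tilde x^i)\|\le\epsilon .
$$

This is the criterion met by the randomly selected output of MDPGT. Let $B_i$ be the largest number of bits that agent $i$ receives, and $n_i$ the largest number of episodes that it runs.

### Policy Gradient as a Linear Map

Tag each trajectory with its agent $i$, and put $p_x(\tau)=p_i(\tau|x)/N$ and $\mathcal R(\tau)=\mathcal R_i(\tau)$. Write $\mathbb E_x$ for expectation under $p_x$, and define

$$
\psi_x=\nabla\log p_x,\qquad \upsilon_{x',x}=\frac{p_{x'}}{p_x},\qquad \mathbf g(x,f)=\mathbb E_x[f\psi_x].
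$$

Then $\nabla J(x)=\mathbf g(x,\mathcal R)$. The score $\psi_x$ and the importance weight $\upsilon_{x',x}$ can be evaluated without knowing the dynamics.

If each agent runs $n$ episodes at $x$, the batch mean of a function $Y$ is unbiased for $\mathbb E_xY$. Its mean squared error is at most $\mathbb E_x\|Y\|^2/(Nn)$.

## Our Proposed Approach: DPGRT

### Reward Tracking

Gradient tracking follows a target that moves whenever the policy does. The return function does not move, so we track it instead. The agents maintain a common surrogate $f_k$ with values in $[-1,1]$. They compare its gradient with the true gradient in one random direction $\zeta_k$, agree on the sign $\sigma_k$ of the discrepancy, and update

$$
f_{k+1}=\operatorname{clip}_{[-1,1]}\!\big(f_k+\eta\,\sigma_k\,\upsilon_{x_k,x_0}\langle\zeta_k,\psi_{x_k}\rangle\big).\tag{1}
$$

Any agent can evaluate $f_k(\tau)$ by replaying these updates.

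We estimate gradients recursively. For a step length $\delta<1$, let $P$ be the largest power of two with $P\le1/\delta$. Put $Q=1+\log_2P$, $j_k=\gcd(k,P)$ and $k'=k-j_k$. Using a fresh batch at $x_k$, set

$$
\hat u_k=\begin{cases}
\operatorname{mean}[f_k\psi_{x_k}],&j_k=P,\\[2pt]
\hat u_{k'}+\operatorname{mean}[f_k\psi_{x_k}-f_{k'}\,\upsilon_{x_{k'},x_k}\psi_{x_{k'}}],&j_k<P.
\end{cases}\tag{2}
$$

Agent $i$ also computes a private vector $u^i_k$ by the same recursion, using only its own episodes and putting $\mathcal R$ in place of both surrogates. Write $u_k=\frac1N\sum_iu^i_k$.

### Algorithmic Framework

**Algorithm 1: DPGRT**

*Input:* a common $x_0$, a rooted breadth-first spanning tree, $f_0=0$, and

$$
\delta=\epsilon/33,\qquad W=1+\mathcal M,\qquad \eta=\delta/W,\qquad K=\lceil W/\delta^2\rceil .
$$

For $k=0,\dots,K-1$:

1. Each agent runs $\lceil31Qj_k/(N\delta)\rceil$ public episodes at $x_k$. Everyone computes $\hat u_k$, and agent $i$ computes $u^i_k$.
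2. From the seed, draw $\zeta_k\sim\mathcal N(0,I_d)$ and a panel of $\lceil16Q^2/\delta^2\rceil$ uniformly random agents, with replacement.
3. Each panel member clips $\langle\zeta_k,u^i_k\rangle$ to $[-16Q^2/\delta,16Q^2/\delta]$ and rounds it to a multiple of $\delta$. These numbers are summed up the tree, giving the root their average $y_k$.
4. The root broadcasts $\sigma_k=\operatorname{sign}(y_k-\langle\zeta_k,\hat u_k\rangle)\in\{\pm1\}$.
5. Everyone applies Eq. (1) and sets $x_{k+1}=x_k+\delta\hat u_k/\|\hat u_k\|$, with no move if $\hat u_k=0$.

*Output:* $x_k$ for a common uniform index $k\in\{0,\dots,K-1\}$.

Only steps 3 and 4 communicate. No parameter or gradient vector is transmitted.

## Theoretical Limits

**Assumption 1.** For all $i$, $x$ and feasible $\tau$,

$$
|\mathcal R_i(\tau)|\le1,\qquad\|\nabla\log p_i(\tau|x)\|\le1,\qquad\|\nabla^2\log p_i(\tau|x)\|\le1 .
$$

**Assumption 2.** For some $\mathcal M\in[1,\infty]$ and all $i,x,x'$, the variance of $p_i(\tau|x')/p_i(\tau|x)$ under $p_i(\cdot|x)$ is at most $\mathcal M$.

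These are Assumptions 1 and 3 of Jiang et al., in normalized form. Their bounds $R,C_g,C_h$ give our Assumption 1 after dividing rewards by $RH$ and rescaling $x$ by $\max\{HC_g,\sqrt{HC_h}\}$. Taking $\mathcal M=\infty$ removes Assumption 2. Unspecified constants below are absolute.

### Main Results

**Theorem 1.** *There are constants $c,\epsilon_0,L>0$ with the following property. For every $\epsilon\le\epsilon_0$ and $\mathcal M\in[1,\infty]$, there are an environment with $H=1$, a policy class of dimension $d=\mathcal O(\mathcal I)$, and deterministic $\{\pm1\}$-valued rewards $(r_\theta)_{\theta\in\Theta}$, such that Assumptions 1 and 2 hold and the expected rewards $J_\theta$ satisfy*

$$
|\Theta|\ge2^{c\mathcal I},\qquad
\#\{\theta:\|\nabla J_\theta(x)\|\le\epsilon\}\le L\quad\text{for every }x\in\mathbb R^d .
$$

The main difficulty is that $J_\theta$ is bounded on all of $\mathbb R^d$. Hiding its maximizer is not enough, because its minima and saddle points must reveal $\theta$ as well.

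**Corollary 1.** *For all sufficiently small $\epsilon$ and every $\mathcal M\ge1$, there are a known environment and policy class satisfying Assumptions 1 and 2 for which the following holds. In every $\epsilon$-accurate protocol with $N\ge2$ agents, at least half of the agents have $B_i=\Omega(\mathcal I)$. Moreover, $\sum_in_i=\Omega(\mathcal I)$.*

The first conclusion places no restriction on the number of episodes, and the second places none on communication.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\mathcal M<\infty$, and let $\epsilon\le1/2$. Then DPGRT is $\epsilon$-accurate. Each tree edge carries $\mathcal O(\mathcal M\epsilon^{-2}\log(1/\epsilon))$ bits, and*

$$
n_i=\mathcal O\big(\mathcal M\epsilon^{-2}+\mathcal MN^{-1}\epsilon^{-3}\log^2(1/\epsilon)\big).
$$

For large $\mathcal M$ we use *return sharing*. The agents round each return to one bit, broadcast it, and run a centralized variance-reduced method (Fang et al. 2018; Xu, Gao and Gu 2020). That bounded steps make Assumption 2 unnecessary is known (Zhang et al. 2021). We include the short proof for completeness.

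**Theorem 3.** *Under Assumption 1, for $\epsilon\le1/2$, there is an $\epsilon$-accurate protocol with $B_i=\mathcal O(\epsilon^{-3})$ for all $i$. If $N\le1/\epsilon$, it also has $n_i=\mathcal O(N^{-1}\epsilon^{-3})$.*

A spanning tree has $N-1$ edges, so the last three results immediately give the bit complexity.

**Corollary 2.** *For small $\epsilon$, every $N\ge2$ and every connected graph, the least value of $\frac1N\sum_iB_i$ that suffices for all problems satisfying Assumptions 1 and 2 lies between $\Omega(\mathcal I)$ and $\mathcal O(\mathcal I\log(1/\epsilon))$. It is $\Theta(\epsilon^{-3})$ when $\mathcal M\ge1/\epsilon$.*

**Remark 1.** The exponent in Theorem 1 is sharp without a logarithm. Once all randomness is fixed, the output of DPGRT depends on the rewards only through its $K$ signs. The output of return sharing depends on them only through $\mathcal O(\epsilon^{-3})$ signs. By Markov's inequality and averaging, every finite family of rewards on a fixed environment and policy class therefore has a point that is $2\epsilon$-stationary for a $2^{-\mathcal O(\mathcal I)}$ fraction of its members.

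**Implication for Linear Speedup.** Suppose that in one round each agent can run one episode and each link can carry $b\ge1$ bits in each direction.

**Corollary 3.** *Let the graph have bounded degree, let $N\ge2$, and let $\epsilon\le1/(ND)$ be sufficiently small.*

1. *For fixed $\mathcal M$, $\tilde{\mathcal O}(N^{-1}\epsilon^{-3})$ rounds suffice, even when $b=1$.*
2. *For $\mathcal M\ge1/\epsilon$, the optimal worst-case number of rounds is $\Theta(\epsilon^{-3}/\min\{N,b\})$.*

## Conclusions

With public trajectories and private rewards, a stationary policy costs $\epsilon^{-2}\min\{\mathcal M,\epsilon^{-1}\}$ bits per agent, up to a logarithm. The dependence of MDPGT's communication on $d$ can thus be removed, but adding agents cannot reduce what remains.

The results have limitations. The hard environment has a very large state space, and we have not optimized constants or run experiments. Both upper bounds require every agent to process all public trajectories, so their speedup concerns sampling and not computation. For fixed $\mathcal M$, our bounds match in bits but not in trajectories.

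Further questions include: 1) removing the logarithm in Corollary 2; 2) determining the bit complexity when $d\ll\mathcal I$; 3) finding the trade-off between bits and samples when all episodes are private.

## Supplementary Materials

### The Hard Landscape

The secret $\theta$ is a path in a tree of depth $T-1$, with $\Omega(m)$ bits per edge. The parameter contains a periodic clock. The objective rises slowly with the clock, so it must fall somewhere. It can fall only where the parameter is correlated with one node of the path and insufficiently correlated with the next. At such a point, a term of size $m^{-1/2}$ pulls the parameter toward the next node. Stationarity is therefore possible only at the last node. A second, negated copy covers the part of parameter space where the first copy cannot act.

**Fixed functions.** Let $\mathrm{st}$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put

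$$
z_*=\tfrac1{144},\qquad \delta_0=z_*^2/18,\qquad L=18/z_*^2,
$$

$$
\Gamma(z)=\mathrm{st}(z/z_*-1),\qquad\Psi(z)=\mathrm{st}(z/z_*-2),\qquad\mu(u)=\mathrm{st}(3u-1).
$$

Fix three more smooth functions:

- $\kappa:\mathbb R\to[0,1]$ has compact support in $(0,1)$ and equals $1$ on $[1/3,2/3]$.
- $\varphi$ has period $12$, satisfies $|\varphi|\le3$, equals the identity on $[-2,2]$, and vanishes on $[3,9]$.
- $\beta$ is even, with $\beta(3)=0$, $\beta'(w)=-\mathrm{st}(w-1)$ on $[0,3]$, and $\beta(w+6)=-\beta(w)$.

The pieces of $\beta$ join smoothly because $\beta(w)=3-w$ near $3$. Set $V=1+\|\Psi'\|_\infty$ and $\Lambda=V(1+\|\varphi'\|_\infty)$.

**Parameters.** Let $m$ be odd. For uniform $\chi\in\{\pm1\}^m$, put $\alpha=\frac1m\mathbb E|\sum_j\chi(j)|$. The second and fourth moments of this sum, with Hölder's inequality, give $(3m)^{-1/2}\le\alpha\le m^{-1/2}$. By symmetry,

$$
\mathbb E[\operatorname{sign}\langle\chi,c\rangle\,\chi]=\alpha c\qquad\text{for all }c\in\{\pm1\}^m.\tag{3}
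$$

Let $T\ge2$ be an integer satisfying

$$
6\|\kappa'\|_\infty\,\alpha T\le1.\tag{4}
$$

**The tree.** Let $\mathcal C\subset\{\pm1\}^m$ be a maximal set whose distinct members have inner product at most $\delta_0m$. Maximality and Hoeffding's inequality give $|\mathcal C|\ge e^{\delta_0^2m/2}$. The nodes of depth $t$ are the words in $\mathcal C^t$, and $\Theta=\mathcal C^{T-1}$ is the set of leaves.

Let $n=3m\lceil2T/\delta_0^2\rceil$. Give each coordinate $l\in\{1,\dots,n\}$ a group $j(l)\in\{1,\dots,m\}$ and a class $k(l)\in\{0,1,2\}$, using every pair equally often. Each node $v$ of depth $t\le T-2$ receives a vector $\xi_v\in\{\pm1\}^n$, chosen in Lemma 1. For any $c\in\{\pm1\}^m$ and $w\in\mathbb R^n$, define

$$
h_{vc}(l)=\xi_v(l)\,c_{j(l)}\,\mathbf 1\{k(l)\ne(t\bmod2)\},\qquad
z_{vc}(w)=\frac1n\sum_lh_{vc}(l)\varphi(w_l).
$$

This defines $h_v$ and $z_v$ for every node except the root. Note that $z_{vc}$ is linear in $c$ and $|z_{vc}|\le3$. Call $v$ *active at $w$* if $z_v(w)>z_*$.

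**The objective.** For $\theta=(\theta_1,\dots,\theta_{T-1})$, let $v_t$ be its prefix of length $t$. For $1\le t\le T-1$, write

$$
Z_t=z_{v_t}(w),\qquad\Psi_t=\Psi(Z_t),\qquad\Gamma_t=\Gamma(Z_t).
$$

Set $\Psi_0=\Gamma_0=1$ and $\Psi_T=Z_T=0$. For $\nu=t+u$, with $t\in\{0,\dots,T-1\}$ and $u\in[0,1]$, define

$$
G_\theta(\nu,w)=\frac\nu T+(1-\mu(u))\Psi_t+\mu(u)\Psi_{t+1}+\alpha\kappa(u)\Gamma_tZ_{t+1}.\tag{5}
$$

The pieces agree near each interior integer. Also, $G_\theta=1+\nu/T$ near $\nu=0$ and $G_\theta=\nu/T$ near $\nu=T$. Hence $G_\theta$ extends smoothly with period $T$ in $\nu$.

The policy parameter is $x=(\nu^+,\nu^-,w/\sqrt n)\in\mathbb R^{n+2}$. All gradients and Hessians are taken with respect to $x$. With $w+6$ denoting a shift of every coordinate, put

$$
F_\theta(x)=G_\theta(\nu^+,w)-G_\theta(\nu^-,w+6)+\frac\Lambda n\sum_l\beta(w_l).\tag{6}
$$

### Auxiliary Lemmas and Their Proof

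**Lemma 1.** *The vectors $\xi_v$ can be chosen so that, for every $w$, at most $L$ nodes of each depth are active.*

*Proof.* Choose their entries independently and uniformly. Distinct siblings satisfy $\langle h_v,h_{v'}\rangle\le\delta_0n$ by the choice of $\mathcal C$. For two nodes of equal depth with different parents, this inner product is a sum of at most $n$ independent signs. It exceeds $\delta_0n$ with probability at most $e^{-\delta_0^2n/2}\le e^{-3mT}$. There are at most $4^{mT}$ pairs, so some choice satisfies all these inequalities.

If $a$ nodes of one depth are active, Cauchy–Schwarz gives

$$
az_*\le\frac3{\sqrt n}\Big\|\sum_{v\text{ active}}h_v\Big\|\le3\sqrt{a+\delta_0a^2}.
$$

Since $9\delta_0=z_*^2/2$, it follows that $a\le18/z_*^2$. ∎

The next lemma shows that every approximately stationary point nearly identifies the secret.

**Lemma 2.** *If $\|\nabla F_\theta(x)\|<\alpha/96$, then the leaf $\theta$ is active at $w$ or at $w+6$.*

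*Proof.* The isometry $(\nu^+,\nu^-,w)\mapsto(\nu^-,\nu^+,w+6)$ changes the sign of $F_\theta$. Applying it if necessary, we may assume that

$$
S=\{l:w_l\in[-3,3]+12\mathbb Z\}
$$

has at least $n/2$ elements. By periodicity, take $w_l\in[-3,3]$ for $l\in S$, and write $\nu^+=t+u$ as in Eq. (5).

*The clock derivative.* By Eq. (4) and $|Z_{t+1}|\le3$,

$$
\partial_{\nu^+}F_\theta\ge\frac1{2T}-\mu'(u)(\Psi_t-\Psi_{t+1}).
$$

Since $\alpha/96<1/(2T)$, we must have $\mu'(u)>0$ and $\Psi_t>\Psi_{t+1}$. If $t=T-1$, then $\Psi_{T-1}>0$, so $\theta$ is active. We now assume $t\le T-2$ and derive a contradiction.

*The remaining derivatives.* We have $\kappa(u)=1$ and $Z_{t+1}<3z_*$. If $t\ge1$, we also have $Z_t>2z_*$, so $\Gamma(Z_t)=1$ and $\Gamma'(Z_t)=0$. Define

$$
A=(1-\mu(u))\Psi'(Z_t),\qquad A'=\mu(u)\Psi'(Z_{t+1})+\alpha,\qquad a_l=Ah_{v_t}(l)+A'h_{v_{t+1}}(l).
$$

When $t=0$, put $A=0$ and omit the terms it multiplies. Then $A\ge0$, $\bar A:=\max\{A,A'\}\ge\alpha$, and $|a_l|\le V$. Since $A>0$ implies $Z_t<3z_*$, and $\varphi(w_l)=0$ outside $S$,

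$$
\frac1n\sum_{l\in S}a_l\varphi(w_l)=AZ_t+A'Z_{t+1}\le6z_*\bar A=\frac{\bar A}{24}.\tag{7}
$$

On the three coordinate classes, in some order, $|a_l|$ equals $A$, equals $A'$, and is at least $|A-A'|$. Thus $|a_l|\ge\bar A/2$ on at least two classes. These contain at least $n/6$ elements of $S$, so

$$
\frac1n\sum_{l\in S}|a_l|\ge\frac{\bar A}{12}.\tag{8}
$$

For $l\in S$ we have $\varphi'(w_l+6)=0$, and hence

$$
e_l:=n\,\frac{\partial F_\theta}{\partial w_l}=a_l\varphi'(w_l)+\Lambda\beta'(w_l).
$$

We claim that

$$
a_l\varphi(w_l)\ge|a_l|-4|e_l|\qquad(l\in S).\tag{9}
$$

If $|e_l|\ge|a_l|$, this follows from $|\varphi|\le3$. Suppose instead that $|e_l|<|a_l|$. Then $|w_l|<2$, because otherwise

$$
|e_l|\ge\Lambda-V\|\varphi'\|_\infty=V\ge|a_l|.
$$

So $e_l=a_l+\Lambda\beta'(w_l)$, and $|e_l|<|a_l|$ forces $a_l\beta'(w_l)<0$. Therefore $|w_l|>1$ and $w_l$ has the sign of $a_l$. This gives $a_l\varphi(w_l)=a_lw_l\ge|a_l|$ and proves Eq. (9).

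Summing Eq. (9) and using Eqs. (7) and (8) yields

$$
\|\nabla F_\theta(x)\|\ge\Big(\frac1n\sum_{l\in S}e_l^2\Big)^{1/2}\ge\frac1n\sum_{l\in S}|e_l|\ge\frac{\bar A}{96}\ge\frac\alpha{96},
$$

a contradiction. ∎

We next realize all the functions $F_\theta$ with a single policy class, so that only the reward depends on $\theta$.

**Lemma 3.** *There are an absolute constant $c_0>0$, a one-step environment, a policy class and $\{\pm1\}$-valued rewards $r_\theta$ such that $J_\theta=c_0F_\theta/6$ for every $\theta$. Assumption 1 holds, and all importance weights are at most $\frac43(1+T/99)$.*

*Proof.* *Decomposition.* Define the following functions on $[0,T]$ and extend them periodically:

$$
\begin{aligned}
U(\nu)&=\nu/T+1-\mu(\nu),\\
\omega_t(\nu)&=\mu(\nu-t+1)-\mu(\nu-t)&&(1\le t\le T-1),\\
\kappa_t(\nu)&=\kappa(\nu-t)&&(0\le t\le T-2).
\end{aligned}
$$

Set $\omega_0=\kappa_{T-1}=0$. All the extensions are smooth, and Eq. (5) becomes

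$$
G_\theta=U+\sum_{t=0}^{T-1}\omega_t\Psi_t+\alpha\sum_{t=0}^{T-1}\kappa_t\Gamma_tZ_{t+1}.\tag{10}
$$

*Choosing a depth.* Let $X$ be a logistic random variable of scale $2$. Its density $\varrho$ satisfies $|\varrho'|\le\varrho/2$ and $|\varrho''|\le\varrho/4$. Put

$$
q_t(\nu)=\frac{0.99}T+0.01\,\mathbb P\big(\lfloor\nu+X\rfloor\equiv t \pmod T\big),\qquad 0\le t<T.
$$

Then $\sum_tq_t=1$ and $q_t(\nu')/q_t(\nu)\le1+T/99$. Differentiating under the integral gives $|(\log q_t)'|\le1/2$ and $|(\log q_t)''|\le1/2$. On the supports of $\omega_t$ and $\kappa_t$, the clock is within distance $1$ of $t+T\mathbb Z$. There $q_t$ is bounded below by a positive absolute constant.

*States and policy.* A state is a uniformly random triple $s=(\varsigma,o,\chi)$. Here $\varsigma\in\{\pm1\}$, $o\in\{0,1,2\}$, and $\chi$ assigns a vector $\chi_v\in\{\pm1\}^m$ to every node. An action is a pair $(t,y)\in\{0,\dots,T-1\}\times\{\pm1\}$.

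Write $(\nu,w')=(\nu^+,w)$ if $\varsigma=1$, and $(\nu,w')=(\nu^-,w+6)$ otherwise. Define

$$
\begin{aligned}
\Phi^0_t&=U(\nu)+\frac\Lambda{2n}\sum_l\beta(w'_l),\\
\Phi^1_t&=\frac{\omega_t(\nu)}{q_t(\nu)}\sum_{v\in\mathcal C^t}\chi_v(1)\,\Psi(z_v(w')),\\
\Phi^2_t&=\frac{\kappa_t(\nu)}{q_t(\nu)}\sum_{v\in\mathcal C^t}\Gamma(z_v(w'))\,z_{v\chi_v}(w'),
\end{aligned}
$$

where $\Psi$ and $\Gamma$ are read as $1$ at the root.

Each $z_{vc}$ has gradient norm at most $\|\varphi'\|_\infty$, and a diagonal Hessian of norm at most $\|\varphi''\|_\infty$. The same argument applies to the average of $\beta$. In each sum over nodes, an inactive non-root node contributes nothing to the value, gradient or Hessian. By Lemma 1, the values, gradients and Hessians of all $\Phi^o_t$ are therefore bounded by an absolute constant.

Choose $c_0$ so that the corresponding bounds for $c_0\Phi^o_t$ are at most $1/7$, and set

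$$
\pi_x(t,y|s)=q_t(\nu)\,\frac{1+c_0y\Phi^o_t}2 .
$$

The score has norm at most $\frac12+\frac16<1$. The Hessian of $\log\pi_x$ has norm at most $\frac12+\frac16+\frac1{36}<1$. The second factor of $\pi_x$ lies in $[3/7,4/7]$, which gives the stated bound on the weights.

*Rewards.* With $\theta_T$ any fixed sign vector, let

$$
r_\theta(s,t,y)=\varsigma y\cdot\begin{cases}
1,&o=0,\\
\chi_{v_t}(1),&o=1,\\
\operatorname{sign}\langle\chi_{v_t},\theta_{t+1}\rangle,&o=2.
\end{cases}
$$

Condition on $(\varsigma,o)$ and average over $y$, $t$ and $\chi$. For $o=1,2$, the factors $q_t$ cancel, and the terms with $v\ne v_t$ have mean zero. Using Eq. (3) for $o=2$, the three conditional expected rewards are $c_0\varsigma$ times

$$
U+\frac\Lambda{2n}\sum_l\beta(w'_l),\qquad\sum_t\omega_t\Psi_t,\qquad\alpha\sum_t\kappa_t\Gamma_tZ_{t+1},
$$

evaluated at $(\nu,w')$. Average over the six values of $(\varsigma,o)$. By Eq. (10) and $\beta(w+6)=-\beta(w)$, the result is $c_0F_\theta/6$. ∎

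The remaining lemmas serve the upper bounds. Assumption 1 gives $\|\nabla^2p_x\|\le2p_x$, and hence $\|\nabla^2J\|\le2$. For $\|x-x'\|\le1$, integration along the segment gives

$$
p_{x'}\le e\,p_x,\qquad
\|\psi_x-\upsilon_{x',x}\psi_{x'}\|=\frac{\|\nabla p_x-\nabla p_{x'}\|}{p_x}\le2e\|x-x'\|.\tag{11}
$$

**Lemma 4.** *Let $x_{k+1}=x_k+\delta d_k/\|d_k\|$, with no move when $d_k=0$. If $K\ge\delta^{-2}$, then*

$$
\frac1K\sum_{k<K}\|\nabla J(x_k)\|\le3\delta+\frac2K\sum_{k<K}\|d_k-\nabla J(x_k)\|.
$$

*Proof.* For $d\ne0$ we have $\langle g,d/\|d\|\rangle\ge\|g\|-2\|d-g\|$. Smoothness therefore gives

$$
J(x_{k+1})\ge J(x_k)+\delta\|\nabla J(x_k)\|-2\delta\|d_k-\nabla J(x_k)\|-\delta^2 .
$$

This also holds when $d_k=0$. Sum over $k$ and use $|J|\le1$. ∎

**Lemma 5.** *In Algorithm 1, $\|u^i_k\|\le4Q$ always, and*

$$
\mathbb E\|\hat u_k-\mathbf g(x_k,f_k)\|^2\le\delta^2,\qquad\mathbb E\|u_k-\nabla J(x_k)\|^2\le\delta^2 .
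$$

*Proof.* Let $Y_k$ be the function averaged in Eq. (2). We first show that

$$
\mathbb E\,\mathbb E_{x_k}\|Y_k\|^2\le31j_k\delta.\tag{12}
$$

If $j_k=P$, the left side is at most $1\le2P\delta$.

Otherwise, $\|x_k-x_l\|\le j_k\delta\le1$ for $k'\le l\le k$. Eq. (11) then gives

$$
\|Y_k\|\le1+e,\qquad\|Y_k\|\le|f_k-f_{k'}|+2ej_k\delta .
$$

For $k'\le l<k$, Eqs. (1) and (11) imply

$$
\mathbb E_{x_k}|f_{l+1}-f_l|\le e\eta\,\mathbb E_{x_l}\big[\upsilon_{x_l,x_0}|\langle\zeta_l,\psi_{x_l}\rangle|\big].
$$

The right side no longer involves $x_k$. The vector $\zeta_l$ is independent of $x_l$, and $\mathbb E_{x_l}\upsilon_{x_l,x_0}=\mathbb E_{x_0}\upsilon_{x_l,x_0}^2\le W$. The expectation of the right side is thus at most $e\eta W=e\delta$. Hence $\mathbb E\,\mathbb E_{x_k}\|Y_k\|\le3ej_k\delta$, and Eq. (12) follows from $3e(1+e)<31$.

By the choice of batch size, the sampling error of batch $k$ has conditional mean zero and second moment at most $\delta^2/Q$. Along the chain $k,k',k'',\dots$, the value of $j$ at least doubles until it reaches $P$. So $\hat u_k-\mathbf g(x_k,f_k)$ is a sum of at most $Q$ such martingale differences, which proves the first estimate.

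The same proof applies to $u_k$, with the term $f_k-f_{k'}$ absent. Finally, $u^i_k$ is a sum of at most $Q$ means, each of norm at most $1+e<4$. ∎

### Proof of Theorem 1

Let $m$ be the largest odd integer not exceeding $(c_0/(1000\epsilon))^2$, and put

$$
T=\Big\lfloor\min\Big\{2\mathcal M,\frac{\sqrt m}{6\|\kappa'\|_\infty}\Big\}\Big\rfloor .
$$

For small $\epsilon$, we have $T\ge2$, Eq. (4) holds, and $mT$ is of order $\mathcal I$. Therefore

$$
d=n+2=\mathcal O(\mathcal I),\qquad\ln|\Theta|\ge(T-1)\delta_0^2m/2=\Omega(\mathcal I).
$$

Use the environment of Lemma 3. An importance weight has mean $1$, so its variance is at most its supremum minus $1$. This is at most $\frac13+\frac{4T}{297}\le\mathcal M$, which verifies Assumption 2.

Since $\alpha\ge(3m)^{-1/2}$ and $576\sqrt3<1000$, we have $6\epsilon/c_0<\alpha/96$. By Lemma 2, $\|\nabla J_\theta(x)\|\le\epsilon$ implies that $\theta$ is active at $w$ or at $w+6$. By Lemma 1, at most $2L$ leaves have this property. Renaming $2L$ as $L$ completes the proof. ∎

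### Proof of Corollary 1

Apply Theorem 1 with accuracy $12\epsilon$, which changes $\mathcal I$ by at most a constant factor. Give every agent that environment and policy class, and draw $\theta$ uniformly. Represent each trajectory as a fixed function of the chosen parameter and a fresh uniform random variable. These variables and the seed are independent of $\theta$.

*Bits.* Give reward zero to the $\lfloor N/2\rfloor\ge N/3$ agents with the smallest $B_i$, and reward $r_\theta$ to the others. Then $\|\nabla J\|\ge\frac12\|\nabla J_\theta\|$. By accuracy, some zero-reward agent $i$ satisfies $\mathbb E\|\nabla J_\theta(\tilde x^i)\|\le6\epsilon$. Its output is therefore $12\epsilon$-stationary for $J_\theta$ with probability at least $1/2$.

Fix the seed and the uniform variables. By induction along the schedule, everything that agent $i$ observes is determined by the bits it receives. This includes public episodes, because agent $i$ can itself compute their parameters. Its output thus takes at most $2^{B_i}$ values as $\theta$ varies. Theorem 1 gives

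$$
\frac12\le\frac{L\,2^{B_i}}{|\Theta|},
$$

so $B_i=\Omega(\mathcal I)$. Each of the $\lceil N/2\rceil$ agents $j$ with nonzero reward has $B_j\ge B_i$.

*Episodes.* Now give every agent the reward $r_\theta$. Some agent's output is $12\epsilon$-stationary with probability at least $1/2$. With the randomness fixed, the entire execution is determined by the observed rewards, which are at most $\sum_in_i$ signs. The same count gives $\sum_in_i=\Omega(\mathcal I)$. ∎

### Proof of Theorem 2

Let $\Delta_k=\mathbf g(x_k,\mathcal R-f_k)$ be the gradient error of the surrogate.

*The transmitted sign.* By Lemma 5, each $\langle\zeta_k,u^i_k\rangle$ has second moment at most $16Q^2$. Panel sampling, clipping and rounding therefore each add at most $\delta$ to $\mathbb E|y_k-\langle\zeta_k,u_k\rangle|$. For clipping, this uses $(|z|-a)_+\le z^2/a$.

Since $\zeta_k$ is independent of both estimation errors in Lemma 5, we obtain

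$$
y_k-\langle\zeta_k,\hat u_k\rangle=\langle\zeta_k,\Delta_k\rangle+\rho_k,\qquad\mathbb E|\rho_k|\le5\delta .
$$

The inequality $a\operatorname{sign}(a+\rho)\ge|a|-2|\rho|$ now gives

$$
\mathbb E[\sigma_k\langle\zeta_k,\Delta_k\rangle]\ge\sqrt{2/\pi}\,\mathbb E\|\Delta_k\|-10\delta.\tag{13}
$$

*The potential.* Put $V_k=\mathbb E_{x_0}(\mathcal R-f_k)^2$, so that $V_0\le1$ and $V_k\ge0$. Clipping cannot increase the distance to $\mathcal R$. Expanding Eq. (1) therefore gives

$$
V_{k+1}\le V_k-2\eta\sigma_k\langle\zeta_k,\Delta_k\rangle+\eta^2\,\mathbb E_{x_0}\big[\upsilon_{x_k,x_0}^2\langle\zeta_k,\psi_{x_k}\rangle^2\big].
$$

The last term has expectation at most $\eta^2W$. Summing and using Eq. (13),

$$
\frac1K\sum_{k<K}\mathbb E\|\Delta_k\|\le\sqrt{\frac\pi2}\Big(10\delta+\frac1{2\eta K}+\frac{\eta W}2\Big)\le14\delta .
$$

By Lemma 5, the average of $\mathbb E\|\hat u_k-\nabla J(x_k)\|$ is at most $15\delta$. Lemma 4 then bounds the expected gradient norm of the output by $33\delta=\epsilon$.

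*Costs.* Each partial sum in step 3 is $\delta$ times an integer of size polynomial in $1/\delta$. Each tree edge thus carries $\mathcal O(\log(1/\delta))$ bits per iteration.

The sum of $j_k$ over $P$ consecutive indices is $P(1+\frac12\log_2P)\le PQ$. Since $K\ge P$, we have $\sum_{k<K}j_k\le2KQ$, and so

$$
n_i\le K+\frac{62KQ^2}{N\delta}.
$$

Substituting $K=\mathcal O(\mathcal M\epsilon^{-2})$ gives both bounds. ∎

### Proof of Theorem 3

Put $\delta=\epsilon/5$, $K=\lceil\delta^{-2}\rceil$ and $P=\lceil1/\delta\rceil$. At iteration $k$, run a public batch at $x_k$. Its total size is $\lceil2/\delta^2\rceil$ if $P$ divides $k$, and $\lceil60/\delta\rceil$ otherwise. If $N\le1/\epsilon$, round this up to a multiple of $N$ and divide it evenly. If $N>1/\epsilon$, use the seed to assign each episode to an independent uniform agent.

The owner of each trajectory broadcasts a random sign $\hat{\mathcal R}$ with mean $\mathcal R(\tau)$. Everyone computes

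$$
d_k=\begin{cases}
\operatorname{mean}[\hat{\mathcal R}\,\psi_{x_k}],&P\mid k,\\
d_{k-1}+\operatorname{mean}[\hat{\mathcal R}\,(\psi_{x_k}-\upsilon_{x_{k-1},x_k}\psi_{x_{k-1}})],&\text{otherwise},
\end{cases}
$$

and takes the step of Lemma 4. The sampling errors are martingale differences. By Eq. (11),

$$
\mathbb E\|d_k-\nabla J(x_k)\|^2\le\frac{\delta^2}2+(P-1)(2e\delta)^2\frac\delta{60}\le\delta^2 .
$$

By Lemma 4, a common uniformly chosen iterate has expected gradient norm at most $5\delta=\epsilon$. There are $\mathcal O(\delta^{-3})$ episodes in total, and each produces one broadcast bit. When $N\le1/\epsilon$, the episodes are divided evenly among the agents. ∎

### Proof of Corollary 3

The condition $ND\le1/\epsilon$ gives $D\epsilon^{-2}\le N^{-1}\epsilon^{-3}$.

For part 1, the communication in one iteration of DPGRT takes $\mathcal O(D\log(1/\epsilon))$ rounds with $b=1$. Multiply by $K$ and add the episode count of Theorem 2.

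For the upper bound in part 2, we use standard pipelining (Peleg 2000). On a tree of depth at most $D$, any $M$ items can be collected at the root and broadcast in $\mathcal O(D+M)$ rounds, at one item per link per round. Running $b$ pipelines in parallel delivers $M$ bits in $\mathcal O(D+M/b)$ rounds. No labels are needed, because the schedule is public. Return sharing therefore takes

$$
\mathcal O\big(N^{-1}\epsilon^{-3}+b^{-1}\epsilon^{-3}+D\epsilon^{-2}\big)
$$

rounds.

Conversely, a protocol with $K$ rounds has $\sum_in_i\le NK$ and, since degrees are bounded, $B_i=\mathcal O(bK)$. Corollary 1 with $\mathcal I=\epsilon^{-3}$ gives $K=\Omega(\epsilon^{-3}/\min\{N,b\})$. ∎
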